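# Exact rates for nearest neighbor forecasts of Gaussian ARMA series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the smallest excess mean squared error of a one-step nearest neighbor forecast of an invertible Gaussian ARMA series with a nontrivial moving average part. The embedding dimension $d$, the number of neighbors and the weighting rule (nonincreasing in rank and in distance) are nonrandom, but may be tuned with full knowledge of the model. We assume $d\le c_0\log n$ for a small constant $c_0$, or $d\le n^{c_0}$ if vectors that overlap or closely precede the current one are discarded. When the moving average polynomial has a single, simple root of smallest modulus $e^a$, the best error has order $\exp(-\sqrt{8a\log n})$ for the Euclidean distance, and $\sqrt{\log n}\,\exp(-4\sqrt{a\log n})$ for the best weighting of the lags. Other root configurations are solved as well. Some restriction is necessary: for a family of ARMA(1,1) series, keeping the overlapping vectors and taking $d=\lfloor n/2\rfloor$ with suitable weights gives error $O(1/n)$.

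**Keywords:** Forecast - Nearest neighbors - Embedding dimension - ARMA - Lower bound.

**JEL:** C14 - C22 - C53.

## 1 Introduction

Short term forecasts of GDP rest on forecasts of monthly indicators. A forecaster who produces these by a non-parametric method gains protection against a wrong model, and pays for it when the linear model was right. It is useful to know the size of this cost, and how much of it careful tuning can remove.

Guégan and Rakotomarolahy (2010) forecast each euro area indicator from its own past by nearest neighbors, and compare the results with those of a VAR. For a fixed embedding dimension $d$ and smoothness $p$, they state the mean squared error rate $n^{-2p/(2p+d)}$. They also expect higher dimensions to improve the forecasts. Their benchmark provides a natural test of this expectation. A coordinate of a VAR is an ARMA series, in general with a moving average part (Zellner and Palm, 1974). Its regression function is linear but involves infinitely many lags, so $d$ has to grow with $n$. We find the best accuracy that the method can then reach.

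Earlier work falls into three groups. The first keeps the dimension fixed. The rate $n^{-4/(4+d)}$, and the fact that nonnegative weights do not in general profit from more than two derivatives, are classical; see Mack (1981), Yakowitz (1987) and Györfi et al. (2002). Gao, Hou and Lin (2026) give the exact order of nearest neighbor radii under geometric mixing.

The second group allows infinitely many regressors. Linton and Sancetta (2009) prove consistency with a growing number of lags, and Hong and Linton (2020) obtain rates for kernel estimates with lag-dependent bandwidths. For independent functional data, Mas (2012) and Chagny and Roche (2016) prove minimax lower bounds slower than any power of $n$, the latter including rates of the form $\exp(-c\sqrt{\log n})$. These are the closest results to ours. They concern the worst function in a large nonlinear class, and so give no lower bound for one fixed linear series.

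The third group takes the dimension proportional to $\log n$. Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) analyze kernel estimates from independent samples in this regime, by methods of statistical physics.

We prove matching upper and lower bounds for each individual Gaussian ARMA series with a moving average part, using the overlapping vectors of one trajectory. Under the restrictions in the abstract, the lower bounds are uniform in the dimension, the number of neighbors, their weights, and the weights given to the lags. To our knowledge, even the constants in the exponents were not known. We also show that the overlapping vectors, if kept in a very long embedding, can raise the rate to the parametric one.

Section 2 states the results and Section 3 applies them to an indicator observed with noise. Section 4 lists what remains open. The proofs are in Section 5.

## 2 Theoretical results

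Let $(X_t)$ be the stationary solution of $\Phi(B)X_t=\Theta(B)\varepsilon_t$, where $B$ is the lag operator and the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Throughout we assume:

**(A)** $\Phi(0)=\Theta(0)=1$, the two polynomials have no common root and no root in the closed unit disc, and $\Theta$ is not constant.

The best forecast of $X_{n+1}$ from the infinite past is
$$m^*=\sum_{j\ge1}\beta_jX_{n+1-j},\qquad 1-\sum_{j\ge 1}\beta_j\zeta^j=\frac{\Phi(\zeta)}{\Theta(\zeta)}.$$
Put $T_d=\sum_{j>d}\beta_j^2$. Let $e^a$ be the smallest modulus of a root of $\Theta$, and let $\nu$ be the largest multiplicity of a root of that modulus.

We observe $X_1,\dots,X_n$ and form the vectors $\underline X_t=(X_t,\dots,X_{t-d+1})$. Given lag weights $M_1,\dots,M_d\ge0$, not all zero, the squared distance from $\underline X_t$ to the current vector is
$$D_t=\sum_{j=1}^dM_j(X_{t+1-j}-X_{n+1-j})^2,\qquad d\le t\le n-g.$$
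We set $M_j=0$ for $j>d$. The *Euclidean* case is $M_1=\dots=M_d=1$. With $g=1$ all past vectors are candidates, while a larger $g$ gives an exclusion window in the sense of Theiler (1986).

Let $N$ be the number of candidates. Order their distances as $D_{(1)}<\dots<D_{(N)}$; ties have probability zero. Let $Y_{(j)}$ be the observation that follows the $j$th nearest vector. The forecast and its excess mean squared error are
$$\hat X=\frac{\sum_j\alpha_jK(D_{(j)})Y_{(j)}}{\sum_j\alpha_jK(D_{(j)})},\qquad R_n=E(\hat X-X_{n+1})^2-\sigma^2=E(\hat X-m^*)^2. \tag{2.1}$$
Here $\alpha_1\ge\alpha_2\ge\dots\ge0$, $\alpha_1>0$, and $K$ is positive, continuous and nonincreasing on $[0,\infty)$. Taking $\alpha_j=1\{j\le k\}$ with $K=1$ or $K(r)=e^{-r}$ gives the *uniform* and *exponential* $k$-NN rules of Guégan and Rakotomarolahy, who use the Euclidean distance and $g=1$.

A *rule* is a nonrandom choice of $(d,M,g,\alpha,K)$. It may depend on $n$ and on the law of the series. With $G=d+\lceil3\log^2n\rceil$, we call a rule *admissible* if
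$$\text{either}\quad g=1\ \text{ and }\ d\le c_0\log n,\qquad\text{or}\quad g=G\ \text{ and }\ d\le n^{c_0}. \tag{2.2}$$
The constant $c_0>0$ is fixed in Lemma 5.4. Like the other constants $c,C$, and those implicit in $\asymp$, it depends only on the law of the series. All bounds hold for $n$ large, uniformly over the rules concerned.

**Theorem 2.1.** *Assume (A). Every admissible Euclidean rule satisfies*
$$R_n\ge c\,(T_d+n^{-4/d}). \tag{2.3}$$
*The infimum of $R_n$ over these rules has exact order*
$$\rho_n=(\log n)^{(\nu-1)/2}\exp\big(-\sqrt{8a\log n}\big).$$
*For either value of $g$, both the uniform and the exponential $k$-NN rule attain this order, with suitable $d\sim\sqrt{2\log n/a}$ and $\log k\asymp\sqrt{\log n}$.*

**Theorem 2.2.** *Assume (A), and define $\delta_n$ by $\prod_{j\ge1}\max(1,|\beta_j|/\delta_n)=n^2$. Then $\log(1/\delta_n)\asymp\sqrt{\log n}$, and the infimum of $R_n$ over all admissible rules has exact order*
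$$\rho_n^*=\sqrt{\log n}\;\delta_n^2 .$$
*For either value of $g$, the uniform $k$-NN rule with $M_j=|\beta_j|$, $j\le d$, attains this order, with suitable $d\asymp\log k\asymp\sqrt{\log n}$.*

The next result shows that condition (2.2) cannot simply be dropped.

**Theorem 2.3.** *Let $X_t=\varrho X_{t-1}+\varepsilon_t-\theta\varepsilon_{t-1}$ with $0<\theta<\varrho<1$. For $\log n\le d\le n/2$, there is a Euclidean rule of dimension $d$ with $g=1$ and $K=1$ such that*
$$R_n\le C\Big(\frac{\log n}{d}\Big)^{\log\theta/\log\varrho}+\frac Cn .$$
*In particular, $R_n=O(1/n)$ for $d=\lfloor n/2\rfloor$.*

We add four comments.

1. No sequence of admissible rules converges at a polynomial rate. By comparison, a linear autoregression with order selected by AIC has excess error of order $(\log n)/n$ (Ing and Wei, 2005).

2. A Gaussian moving average is finitely dependent and has smooth densities, so it meets the hypotheses of Guégan and Rakotomarolahy for every $p$. When $d\ge c\sqrt{\log n}$, we have $n^{-4/d}\asymp n^{-4/(4+d)}$. Thus (2.3) shows that their rate cannot hold for the forecast error, uniformly in $d$, for any $p>2$.

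3. Weighting each coordinate by the size of the corresponding partial derivative was proposed by Kpotufe and Boularias (2012). Theorem 2.2 shows that here no other lag weights improve on this choice by more than a constant factor.

4. In Theorem 2.3 the nearest vectors are $\underline X_{n-1},\underline X_{n-2},\dots$, in that order. The rank weights then act as autoregressive coefficients. The method becomes fast by reproducing the linear forecast.

**Corollary 2.1.** *Assume (A), and suppose that $\Theta$ has only one root of smallest modulus and that it is simple. Then*
$$\rho_n=\exp\big(-\sqrt{8a\log n}\big),\qquad \rho_n^*\asymp\sqrt{\log n}\,\exp\big(-4\sqrt{a\log n}\big).$$

## 3 Forecasting a noisy indicator

Suppose that an indicator is a Gaussian AR(1) signal with coefficient $\varrho\in(0,1)$, observed with independent Gaussian white noise. It is a coordinate of a bivariate VAR(1), and it follows the model of Theorem 2.3. Here $\beta_j=(\varrho-\theta)\theta^{j-1}$ and $a=\log(1/\theta)$. Table 1 collects the results.

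| Rule | Dimension | Excess error |
|---|---|---|
| Best admissible Euclidean rule | $\sim\sqrt{2\log n/a}$ | $\asymp\exp(-\sqrt{8a\log n})$ |
| Best admissible rule, $M_j\propto\theta^j$ | $\asymp\sqrt{\log n}$ | $\asymp\sqrt{\log n}\exp(-4\sqrt{a\log n})$ |
| Any Euclidean rule with $g=G$ | $\log n\le d\le n^{c_0}$ | $\ge c$ |
| Rule of Theorem 2.3, with $g=1$ | $\lfloor n/2\rfloor$ | $O(1/n)$ |

Table 1: Excess one-step mean squared error for an AR(1) indicator observed with noise.

To reach a small excess error $\epsilon$, the best admissible Euclidean rule needs $\log n\sim\log^2(1/\epsilon)/(8a)$. Discounting the lags halves this logarithm, so it reduces the required sample size to roughly its square root.

The errors pass directly into a bridge equation. Suppose that GDP growth is a linear combination, with coefficients $c_i$, of mutually independent indicators satisfying (A), plus independent white noise. The errors $\hat X-m^*$ of the different indicators are independent, and they are centered by the symmetry $X\mapsto-X$. The one-step plug-in forecast therefore has excess error $\sum_ic_i^2R_n^{(i)}$, and the slowest indicator with $c_i\ne0$ sets the rate.

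## 4 Conclusion

For a Gaussian ARMA series with a moving average part, admissible nearest neighbor rules reach their best order of accuracy with about $\sqrt{\log n}$ lags. In the setting of Corollary 2.1, weighting the lags improves the exponent by the factor $\sqrt2$ and no more.

The results are asymptotic and do not assess any particular empirical comparison. They do not cover non-Gaussian innovations, or tuning parameters selected from the same sample. We also leave open the best rate for $g=1$ and $d>c_0\log n$, a range in which Theorem 2.3 shows that the lower bounds can fail.

## 5 Proofs

We first bound the error for independent candidates, and then show that the overlapping candidates of an admissible rule behave in the same way. Exponential tilting of a ball with a random center is a standard tool of rate-distortion theory (Dembo and Kontoyiannis, 2002). The block argument in Lemma 5.4 follows extreme value theory (Leadbetter, Lindgren and Rootzén, 1983).

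Write $\ell=\log n$. We use three facts about the series.

- Its spectral density is bounded above and away from zero. Hence every covariance matrix of distinct $X_t$ has its eigenvalues in $[c,C]$.
- It is absolutely regular at a geometric rate (Mokkadem, 1988). Hence the joint law of at most $n$ stretches, separated by gaps of at least $\ell^2$, is within $Cne^{-c\ell^2}$ of the product law in total variation. We call errors smaller than every power of $n$ *negligible*.
- Partial fractions give $\beta_j=j^{\nu-1}e^{-aj}\big(\sum_mc_me^{ij\omega_m}+O(1/j)\big)$, with distinct frequencies and nonzero $c_m$. By invertibility of the Vandermonde matrix, the trigonometric sum has modulus at least $c$ at one of any $\deg\Theta$ consecutive indices.

The last fact yields, for $d\ge1$ and large $y$,
$$T_d\asymp d^{2\nu-2}e^{-2ad},\qquad \#\{j:|\beta_j|\ge e^{-y}\}\asymp y. \tag{5.1}$$

Let $\Sigma$ be the covariance matrix of $\underline X_t$, and write $M=\operatorname{diag}(M_1,\dots,M_d)$. Let $x,W$ be independent $N(0,\Sigma)$ vectors, and set
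$$D=(W-x)'M(W-x),\qquad F(r)=P(D\le r\mid x).$$
Choose an orthogonal $O$ such that $O'\Sigma^{1/2}M\Sigma^{1/2}O=\operatorname{diag}(\mu_i)$. Put $z=O'\Sigma^{-1/2}x$ and $V=O'\Sigma^{-1/2}(W-x)$. Then $z$ is standard normal, $D=\sum\mu_iV_i^2$, and given $x$ the $V_i$ are independent $N(-z_i,1)$. For $\lambda\ge0$ define
$$\tau_i=\frac{\lambda\mu_i}{1+\lambda\mu_i},\qquad I(\lambda)=\frac12\sum_i\big(-\log(1-\tau_i)-\tau_i\big),\qquad J(\lambda)=I(\lambda)+\frac12\sum_i\tau_i^2z_i^2 .$$
Both $I$ and $J$ increase continuously from $0$ to $\infty$, and $\sum\tau_i^2\le4I$.

The $\mu_i$ are also the eigenvalues of $M^{1/2}\Sigma M^{1/2}$, which lies between $cM$ and $CM$. After sorting, they are therefore comparable to the $M_j$. It follows that $I(\lambda)\asymp\sum_j\log(1+\lambda^2M_j^2)$ and that, for every finite set $\mathcal A$ of lags,
$$\sum_{j\in\mathcal A}\log(1+\lambda M_j)-C|\mathcal A|\ \le\ 2I(\lambda)\ \le\ \sum_{j\le d}\log(1+\lambda M_j)+Cd. \tag{5.2}$$

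Given $x$, let $Z(\lambda)=E(e^{-\lambda D/2}\mid x)$, and let $Q_\lambda$ be the law with relative density $e^{-\lambda D/2}/Z(\lambda)$. Under $Q_\lambda$ the $V_i$ are independent $N(-(1-\tau_i)z_i,\,1-\tau_i)$. The mean $r_\lambda$ of $D$ under $Q_\lambda$ decreases continuously to $0$. Direct computation gives
$$J=-\log Z-\lambda r_\lambda/2,\qquad \lambda r_\lambda\le d+|z|^2,\qquad \lambda^2\operatorname{Var}_{Q_\lambda}D\le\sum_i\tau_i^2(2+4z_i^2)\le8J. \tag{5.3}$$

**Lemma 5.1.** *There is an absolute constant $C_0>0$ such that, with $\xi=C_0(1+\sqrt{J})$, for all $x$, $\lambda\ge0$ and $r>0$,*
$$F(r)\le e^{-J+\lambda(r-r_\lambda)/2},\qquad F(r_\lambda)\ge e^{-J-\xi}. \tag{5.4}$$
*Moreover, for $\lambda>0$:*

*(a) if $F(r)\ge e^{-J+\xi+1}$, then $F(r-2/\lambda)\ge e^{-2}F(r)$;*

*(b) if $F(r)\le e^{-J-2\xi}$, then $r<r_\lambda$ and $F(r-h)\le e^{-\lambda h/4}F(r)$ for all $h\ge0$.*

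**Proof.** We have $F(r)=e^{-J}E_{Q_\lambda}[e^{\lambda(D-r_\lambda)/2};D\le r]$, which gives the first bound. A centered quadratic polynomial in Gaussian variables has kurtosis at most $81$, by hypercontractivity. It is therefore nonpositive with probability at least an absolute constant. By Chebyshev's inequality and (5.3), the event $-C\sqrt J\le\lambda(D-r_\lambda)\le0$ has $Q_\lambda$-probability at least $c$. This gives the second bound.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $D$ is convex in $W$, the function $\log F$ is concave.

In case (a), put $r'=r-2/\lambda$ and $y=\lambda(r'-r_\lambda)/2$. By (5.4), $y\ge\xi$, and $\log F(r')-\log F(r_\lambda)\le y+\xi\le 2y$. So the slope of $\log F$ to the right of $r'$ is at most $\lambda$.

In case (b), (5.4) gives $r<r_\lambda$. With $y=\lambda(r_\lambda-r)/2$, it also gives $\log F(r_\lambda)-\log F(r)\ge\max(\xi,y-\xi)\ge y/2$. So the slope to the left of $r$ is at least $\lambda/4$. ∎

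In the *independent model*, we keep $x=\underline X_n$ and $m^*$. We replace the $N$ pairs $(\underline X_t,X_{t+1})$ by independent copies, independent of the series. Denote the resulting forecast and error by $\hat X^\circ$ and $R_n^\circ$. Put
$$\mathcal B(\lambda)=\sum_{j\ge1}\frac{\beta_j^2}{(1+\lambda M_j)^2}.$$

**Lemma 5.2.** *Suppose $n/2\le N\le n$.*

*(i) For every rule, $R_n^\circ\ge c\,\mathcal B(\lambda)$, where $\lambda$ solves $I(\lambda)=\ell+6C_0\sqrt\ell$.*

*(ii) Fix $A\ge1$. If $d\le A\sqrt\ell$, $k=\lceil e^{A\sqrt\ell}\rceil$, $\lambda>0$ and $I(\lambda)\le\ell-(4A+3C_0)\sqrt\ell$, then the uniform $k$-NN rule satisfies $R_n^\circ\le C\mathcal B(\lambda)+C\ell e^{-A\sqrt\ell}$.*

**Proof.** Write $m_d=E(X_{n+1}\mid x)=\beta^{(d)}\cdot x=b\cdot z$. The variable $m^*-m_d$ is centered and independent of $x$ and of the candidates. Hence
$$R_n^\circ=E(m^*-m_d)^2+E(\hat X^\circ-m_d)^2 .$$
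The spectral bounds give $E(m^*-m_d)^2\asymp T_d+\sum_{j\le d}(\beta_j^{(d)}-\beta_j)^2$. This is at most $CT_d$, by optimality of $m_d$. Next,
$$\sum_ib_i^2(1-\tau_i)^2=\big|\Sigma^{-1/2}(\Sigma^{-1}+\lambda M)^{-1}\beta^{(d)}\big|^2\asymp\big|(\mathrm{Id}+\lambda M)^{-1}\beta^{(d)}\big|^2 .$$
Indeed, the matrices $\Sigma^{-1}+\lambda M$ and $\mathrm{Id}+\lambda M$ have bounded inverses and a bounded difference, so the inverse of either, times the other, is bounded. The triangle inequality now gives
$$E(m^*-m_d)^2+\sum_ib_i^2(1-\tau_i)^2\asymp\mathcal B(\lambda). \tag{5.5}$$
Finally, conditioning on the absolute values of the coordinates of $V$ gives
$$e_i(z,r):=E(V_i\mid x,D\le r)=-E\big(|V_i|\tanh(z_i|V_i|)\mid x,D\le r\big). \tag{5.6}$$
This function is odd in $z_i$ and even in every other coordinate of $z$, and it has the sign of $-z_i$. The function $F$ is even in every coordinate of $z$.

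*Part (i).* Hold all candidates but one fixed. The normalized weight of the remaining candidate is a nonincreasing function of its distance. This is clear while its rank is unchanged. When it passes another candidate, the denominator in (2.1) is continuous and its own coefficient falls from $\alpha_j$ to $\alpha_{j+1}$.

Its expected weight, given $x$ and its distance $r$, thus equals $\chi([r,\infty])$ for almost every $r$, where $\chi$ is a measure of mass at most $1$. The weights sum to one, so $\pi(dr)=NF(r)\chi(dr)$ is a probability measure. It gives mass at least $1/2$ to $\{r:F(r)\ge1/(2n)\}$, and it depends on $z$ only through the $|z_i|$. We obtain
$$E(\hat X^\circ\mid x)-m_d=\sum_ib_i\bar e_i(z),\qquad \bar e_i(z)=\int e_i(z,r)\,\pi(dr).$$
By their parities, the $\bar e_i$ are orthogonal. In view of (5.5), it suffices to show that $E\bar e_i^2\ge c(1-\tau_i)^2$.

Since $EJ\le3I$, the event $\{J\le12I,\ 1/2\le|z_i|\le2\}$ has probability at least $1/4$. On this event $e^{-J+\xi+1}\le1/(2n)$. So Lemma 5.1(a) applies to every $r$ with $F(r)\ge1/(2n)$; its conclusion is trivial for $r=\infty$.

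Fix such an $r$ and put $h=\sqrt{1-\tau_i}$. If $D\le r-2/\lambda$ and $|V_i|<h/3$, add $2h/3$ to $V_i$. The new coordinate lies in $(h/3,h)$, and $D$ grows by at most $\mu_ih^2\le1/\lambda$. The Gaussian density changes by a bounded factor. Consequently
$$e^{-2}F(r)\le F(r-2/\lambda)\le C\,P(|V_i|\ge h/3,\ D\le r\mid x).$$
By (5.6), $|e_i(z,r)|\ge ch^2$. The sign of $e_i(z,r)$ does not depend on $r$, so $|\bar e_i(z)|\ge c(1-\tau_i)$ on our event. This proves (i).

*Part (ii).* Put $r=D_{(k+1)}$. Given $x$ and $r$, the $k$ nearest pairs, in random order, are independent draws conditioned on $D\le r$. The expected conditional variance of $\hat X^\circ$ is thus at most $E\max_j Y_{(j)}^2/k\le C\ell/k$. The conditional bias relative to $m_d$ is $\sum b_ie_i(z,r)$.

Let $\mathcal E=\{|z|^2\le6A\sqrt\ell,\ F(r)\le4k/n\}$. The identity $Ee^{|z|^2/4}=2^{d/2}$ and Chebyshev's inequality for the binomial law give $P(\mathcal E^c)\le Ce^{-A\sqrt\ell}$. Since $|\hat X^\circ|\le\max_j|Y_{(j)}|$, Gaussian tail bounds show that $\mathcal E^c$ contributes at most $C\ell e^{-A\sqrt\ell}$ to $E(\hat X^\circ-m_d)^2$.

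On $\mathcal E$ we have $J\le\ell-(A+3C_0)\sqrt\ell$, so Lemma 5.1(b) applies at $r$. Make the substitution $V_i=2V_i'$. The Jacobian times the ratio of the densities is at most $2e^{z_i^2/6}$. Hence
$$P(V_i^2\ge y\mid x,D\le r)\le2e^{z_i^2/6}\,\frac{F(r-3\mu_iy/4)}{F(r)}\le2\exp\Big(\frac{z_i^2}6-\frac{3\lambda\mu_iy}{16}\Big).$$
Integrating the minimum of this bound and $1$ gives $E(V_i^2\mid x,D\le r)\le C(1+z_i^2)/(\lambda\mu_i)$. The same expectation is at most $1+z_i^2$, because $P(D\le r\mid x,V_i)$ is nonincreasing in $V_i^2$. By (5.6), on $\mathcal E$,
$$|e_i(z,r)|\le C|z_i|(1+z_i^2)(1-\tau_i).$$
The variables $1_{\mathcal E}\,e_i(z,r)$ are orthogonal by symmetry, and (5.5) completes the proof. ∎

The next lemma shows that two overlapping vectors are rarely both close to $x$. Its constants do not depend on $d$ or $M$.

**Lemma 5.3.** *Let $x\sim N(0,\Sigma)$ be independent of the series. Put $D_t=(\underline X_t-x)'M(\underline X_t-x)$ and $U_t=F(D_t)$. There is $c_1>0$ such that, for all sufficiently small $u$, some set $\mathcal G$ satisfies $P(x\notin\mathcal G)\le u^{1/6}$ and*
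$$P(x\in\mathcal G,\ U_0\le u,\ U_s\le u)\le Cu^{1+c_1}\qquad\text{for all }s\ge1 .$$

**Proof.** Put $\Lambda_x(\lambda)=E(e^{-\lambda(D_0+D_s)/4}\mid x)/Z(\lambda)$. We first show that, for some $c_2\in(0,1]$,
$$E\Lambda_x(\lambda)\le e^{-c_2I(\lambda)}. \tag{5.7}$$

Take the joint density of $x$ and the observations in $\underline X_0,\underline X_s$. Multiplying it by $e^{-\lambda D_0/2}/Z(\lambda)$, or by $e^{-\lambda D_s/2}/Z(\lambda)$, gives two probability densities $f_0,f_1$. The left side of (5.7) is their affinity $\int\sqrt{f_0f_1}$.

As a function of $x$, $Z(\lambda)$ is proportional to $\exp(-\frac12\sum\tau_iz_i^2)$. So $f_0,f_1$ are centered Gaussian densities. Viewed as quadratic forms, their precision matrices are $P_0=P_*+\lambda D_0$ and $P_1=P_*+\lambda D_s$, with a common part satisfying $0\prec P_*\preceq C_*\mathrm{Id}$ for a constant $C_*$. With $P_v=(1-v)P_0+vP_1$ and $\Delta=P_1-P_0$, the affinity equals
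$$\frac{(\det P_0\det P_1)^{1/4}}{(\det P_{1/2})^{1/2}}=\exp\Big(-\frac14\int_0^1\min(v,1-v)\operatorname{tr}(P_v^{-1}\Delta P_v^{-1}\Delta)\,dv\Big),$$
as one sees by differentiating $\log\det P_v$ twice.

The function $\Gamma\mapsto\operatorname{tr}(\Gamma\Delta\Gamma\Delta)$ is nondecreasing on positive semidefinite matrices. Adding the same positive semidefinite matrix to $P_0$ and $P_1$ can therefore only increase the affinity. We may thus replace $P_*$ by $C_*\mathrm{Id}$. By letting chosen diagonal entries tend to infinity, we may also pass to principal submatrices.

Let $\mathcal A$ be the set of $j\le d$ for which $\lfloor j/s\rfloor$ has a given parity, and keep only the coordinates $(x_j,X_{1-j})$ with $j\in\mathcal A$. If $j\in\mathcal A$, then $j\pm s\notin\mathcal A$. Both matrices therefore split into $2\times2$ blocks. After division by $C_*+\lambda M_j$, the $j$th blocks are
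$$\begin{pmatrix}1&-q_j\\-q_j&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\0&y\end{pmatrix},\qquad q_j=\frac{\lambda M_j}{C_*+\lambda M_j},$$
for some $y>0$. By the arithmetic-geometric mean inequality, the fourth power of their affinity satisfies
$$\frac{4y(1-q_j^2)}{(y+1-q_j^2/2)^2}\le\frac{1-q_j^2}{1-q_j^2/2}\le(1-q_j^2)^{1/2}.$$
The geometric mean of the bounds for the two parities gives $E\Lambda_x(\lambda)\le\prod_{j\le d}(1-q_j^2)^{1/16}$. Since $-\log(1-q_j^2)\asymp\log(1+\lambda^2M_j^2)$, this proves (5.7).

Now put $L=\log(1/u)$ and $\eta=c_2/128$. Define $\lambda_0$ by $I(\lambda_0)=L/32$, and let $\mathcal G=\{x:J(\lambda_0)\le L/2\}$. We have
$$Ee^{J/2}=e^{I/2}\prod_i(1-\tau_i^2/2)^{-1/2}\le e^{5I/2},$$
so $P(x\notin\mathcal G)\le u^{1/6}$.

Fix $x\in\mathcal G$ and let $F(r)=u$. For small $u$, (5.4) at $\lambda=0$ gives $r<r_0$, so $r=r_{\lambda^*}$ for some $\lambda^*>0$. By (5.4) again, $J(\lambda^*)\ge(1-\eta)L$, and hence $\lambda^*\ge\lambda_0$. One of the points $\lambda_i=\lambda_0(1-\eta)^{-i}$, $i\ge0$, therefore lies in $[(1-\eta)\lambda^*,\lambda^*]$.

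The function $-\log Z(\lambda)-\lambda r/2$ is concave, vanishes at $0$, and equals $J(\lambda^*)$ at $\lambda^*$. At this $\lambda_i$ it is thus at least $(1-2\eta)L$. Markov's inequality gives
$$P(D_0\le r,D_s\le r\mid x)\le u^{1-2\eta}\sum_{i\ge0}\Lambda_x(\lambda_i).$$

Finally, $\lambda I'(\lambda)=\frac12\sum\tau_i^2\ge1/8$ whenever $I(\lambda)\ge1$: otherwise all $\tau_i\le1/2$, and then $I\le\frac12\sum\tau_i^2<1$. Thus $I(\lambda_i)\ge L/32+i\eta/8$. Taking expectations and using (5.7) proves the lemma with $c_1=c_2/64$. ∎

**Lemma 5.4.** *If $c_0$ is small enough, every admissible rule satisfies $|R_n-R_n^\circ|\le n^{-c}$.*

**Proof.** Put $\kappa=\min(c_1/4,1/8)$ and $u=n^{\kappa-1}$. Take $c_0\le\kappa/40$, so that $G\le n^{\kappa/20}$. Let $x=\underline X_n$ and $U_t=F(D_t)$.

At negligible cost, replace $m^*$ by its first $\lceil\ell^2\rceil$ terms. Then $x$ and $m^*$ are functions of the last $\max(d,\lceil\ell^2\rceil)$ observations, which we call the *present*. Call a candidate *old* if $t\le n-G$, and *young* otherwise. Up to a negligible error in total variation, the old candidates and their responses are independent of the present. Their $U_t$ are then uniform given $x$.

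*Step 1: young candidates are not very close.* These exist only when $g=1$, and then $d\le c_0\ell$ and there are $O(\ell^2)$ of them. The covariance matrix of $\underline X_t-\underline X_n$ has bounded norm. Its determinant is at least $c^d$, because the $j$th coordinate contains $X_{t+1-j}$, which occurs in no earlier coordinate. The density of this vector is therefore at most $C^de^{-c|v|^2}$.

For a large constant $C_1$, put $\Psi(r)=\int_{v'Mv\le r}e^{-C_1|v|^2}dv$. Rescaling $v$ by a constant, and bounding the density of $W$ from below, give
$$P(D_t\le r)\le C^d\Psi(r),\qquad F(r)\ge C^{-d}e^{-C_1|x|^2}\Psi(r).$$
Hence
$$P(U_t\le u)\le P(C_1|x|^2>\ell/4)+C^{2d}n^{1/4}u\le C^dn^{-c}+C^{2d}n^{-5/8}.$$
For $c_0$ small, no young candidate has $U_t\le u$, except with probability $n^{-c}$.

*Step 2: the closest candidates.* Consider the point process $\mathcal P=\{(U_t,X_{t+1}):U_t\le u\}$, and its analogue $\mathcal P^\circ$ in the independent model. Divide the old candidates into blocks of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $G$. The old candidates outside complete blocks contribute a point with probability $O(G\sqrt n\,u)$. The same holds for all candidates outside these blocks in the independent model. The blocks may be treated as independent.

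Given $x$, the contribution of one block has the same intensity measure in both models. If it has $H$ points, its law restricted to one-point configurations is dominated by that intensity, with missing mass $E(H;H\ge2)\le EH(H-1)$. The two laws for one block are therefore within $C\{EH(H-1)+EH^\circ(H^\circ-1)\}$ in total variation.

Sum over the blocks and integrate over $x\in\mathcal G$. For pairs at lag at most $G$, use Lemma 5.3. Pairs at larger lags have probability $u^2$, up to a negligible error. The total is at most
$$CnGu^{1+c_1}+Cn^{3/2}u^2\le n^{-c}.$$
With Step 1, we can thus couple the two models so that their presents agree and $\mathcal P=\mathcal P^\circ$, except with probability $n^{-c}$.

*Step 3: the other candidates.* Let $h$ be either the constant $1$ or the function $(1+y/\ell)/2$ clipped to $[0,1]$. Put
$$S_h(v)=\sum_th(X_{t+1})1\{U_t\le v\},\qquad \eta=n^{-\kappa/4}.$$
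Given $x$, and for $v\ge u$, the old candidates contribute a variance of at most $CGnv$. The young ones change the sum by at most $G\le\eta nu$.

Apply Chebyshev's inequality at the points $u(1+\eta)^i<1$ and at $1$, and interpolate by monotonicity. Except with probability $CG/(\eta^3nu)\le n^{-c}$, both $S_h(v)$ and $S_h^\circ(v)$ are within $C\eta nv$ of $E(S_h^\circ(v)\mid x)$ for all $v\in[u,1]$. Together with Step 2, this gives
$$|S_h(v)-S_h^\circ(v)|\le C\eta\,S_1^\circ(v)\qquad\text{for all }v\in[0,1]. \tag{5.8}$$

*Step 4: the forecasts.* Let $S_h(v,k)=S_h(\min(v,U_{(k)}))$ be the sum restricted to the $k$ nearest candidates. Put $v'=\min(v,U_{(k)},U_{(k)}^\circ)$. Then
$$0\le S_h(v,k)-S_h(v')\le|S_1(v')-S_1^\circ(v')|.$$
Indeed, the middle term vanishes unless $v'=U_{(k)}^\circ$, in which case $S_1^\circ(v')=k$. The same bound holds with the models exchanged. So (5.8) gives
$$|S_h(v,k)-S_h^\circ(v,k)|\le C\eta\,S_1^\circ(v,k)\qquad\text{for all }v,k.$$

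By monotonicity, $\alpha_jK(D_{(j)})$ is an integral of the indicators $1\{j\le k,\ U_{(j)}\le v\}$ against a positive measure in $(v,k)$ that depends only on $x$ and the rule. Integrating the last bound shows that the weighted averages of $h$ in the two models differ by at most $C\eta$.

Clipping occurs with negligible probability. Hence $|\hat X-\hat X^\circ|\le C\eta\ell$, except with probability $n^{-c}$. Both forecasts have fourth moments $O(\ell^2)$, so Hölder's inequality proves the lemma. ∎

Both $\rho_n$ and $\rho_n^*$ are $n^{-o(1)}$; for $\rho_n^*$ this is checked below. By Lemma 5.4, it is therefore enough to prove Theorems 2.1 and 2.2 for $R_n^\circ$.

**Proof of Theorem 2.1.** Put $d_0=\sqrt{2\ell/a}$, and take $\lambda$ as in Lemma 5.2(i). If $d\ge d_0$, then (5.2) gives $d\log(1+\lambda)\le2\ell+Cd$. Hence $\mathcal B(\lambda)\ge T_d+cn^{-4/d}$. If $d<d_0$, then $\mathcal B(\lambda)\ge T_d\ge ce^{-2ad}\ge cn^{-4/d}$. This proves the bound (2.3) for $R_n^\circ$.

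For $d\ge d_0/2$, (5.1) and the arithmetic-geometric mean inequality give
$$T_d+n^{-4/d}\ge c\,d^{\nu-1}e^{-ad-2\ell/d}\ge c\rho_n.$$
For $d<d_0/2$, we already have $T_d\ge ce^{-ad_0}\ge c\rho_n$.

For the upper bound take $d=\lceil d_0+(\nu-1)(\log d_0)/(2a)\rceil$. Then $T_d\asymp n^{-4/d}\asymp\rho_n$. Fix $A$ so large that $d\le A\sqrt\ell$ and $\ell e^{-A\sqrt\ell}\le\rho_n$. By (5.2), $\lambda=c'n^{2/d}$ meets the condition of Lemma 5.2(ii) if the constant $c'$ is small enough. The uniform rule then has $R_n^\circ\le C(T_d+\lambda^{-2}+\rho_n)\le C\rho_n$.

It remains to treat the normalized exponential weights $w_j$. Off the event $\mathcal E$ of Lemma 5.2, the bound given there is unchanged. On $\mathcal E$, Lemma 5.1(b) and (5.3) give $D_{(k)}\le r_\lambda\le C\sqrt\ell/\lambda$, so $|kw_j-1|\le CD_{(k)}$.

The exponential and uniform forecasts differ by $\sum_{j\le k}(w_j-1/k)(Y_{(j)}-m_d)$. Each $Y_{(j)}-m_d$ is the sum of a regression term of size at most $CD_{(k)}^{1/2}$ and a centered residual. The residuals are independent of each other and of all the vectors. On $\mathcal E$, the mean square of the difference is thus at most $C(\sqrt\ell/\lambda)^3+C/k=O(\rho_n)$. ∎

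**Proof of Theorem 2.2.** Put $H(y)=\sum_j\log^+(e^y|\beta_j|)$ and $y_n=\log(1/\delta_n)$, so that $H(y_n)=2\ell$. By (5.1), the right derivative of $H$ has order $y$ for large $y$. Hence $y_n\asymp\sqrt\ell$, and the set $\mathcal A=\{j:|\beta_j|\ge\delta_n\}$ has size of order $\sqrt\ell$.

Take any rule, with $\lambda$ as in Lemma 5.2(i). The definition of $\delta_n$ and (5.2) give
$$\prod_{j\in\mathcal A}|\beta_j|=n^2\delta_n^{|\mathcal A|},\qquad\prod_{j\in\mathcal A}(1+\lambda M_j)\le n^2C^{|\mathcal A|}.$$
By the arithmetic-geometric mean inequality, $\mathcal B(\lambda)\ge|\mathcal A|\,\delta_n^2/C^2\ge c\rho_n^*$. This is the lower bound.

For the upper bound take $d=\lceil2y_n/a\rceil$, so that $T_d\le\delta_n^2$, and let $M_j=|\beta_j|$ for $j\le d$. Fix $A$ such that $d\le A\sqrt\ell$ and $\ell e^{-A\sqrt\ell}\le\rho_n^*$. For $\lambda=e^{y_n-A'}$ with $A'$ a fixed constant, (5.2) gives
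$$2I(\lambda)\le H(y_n-A')+Cd\le2\ell-cA'\sqrt\ell+Cd.$$
So Lemma 5.2(ii) applies when $A'$ is large enough. Finally, $\mathcal B(\lambda)\le T_d+d/\lambda^2\le C\rho_n^*$. ∎

**Proof of Theorem 2.3.** The autocovariances are $\gamma_s=\gamma_1\varrho^{s-1}$ for $s\ge1$, with $\gamma_1>0$. The coefficients $\beta_j=(\varrho-\theta)\theta^{j-1}$ are positive and decreasing, and their sum is less than $1$.

A centered Gaussian vector $V\in\mathbb R^d$ with covariance $\Gamma$ satisfies
$$P\big(\big||V|^2-\operatorname{tr}\Gamma\big|>2\|\Gamma\|(\sqrt{dy}+y)\big)\le2e^{-y}$$
(Laurent and Massart, 2000, Lemma 1). Apply this to $\underline X_{n-s}-\underline X_n$ with $y=5\ell$. Except with probability $2n^{-4}$,
$$|D_{n-s}-2d(\gamma_0-\gamma_s)|\le C_2\sqrt{d\ell}\qquad\text{for all }1\le s\le n-d .$$

Let $m$ be the largest positive integer with $\gamma_m-\gamma_{m+1}>C_2\sqrt{\ell/d}$, or $0$ if there is none. Then $m=O(\ell)$ and $\varrho^m\le C\sqrt{\ell/d}$. On the event above, the $j$th nearest vector is $\underline X_{n-j}$ for every $j\le m$.

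Put $w=1-\sum_{j\le m}\beta_j$ and $\alpha_j=\beta_j1\{j\le m\}+w/N$, where $N=n-d$. These weights are positive and nonincreasing, and they sum to one. On the same event,
$$\hat X-m^*=-\sum_{j>m}\beta_jX_{n+1-j}+\frac wN\sum_{t=d+1}^nX_t .$$
The right side has mean square at most $C\theta^{2m}+C/n$. The exceptional event contributes $O(\ell/n^2)$, by the Cauchy–Schwarz inequality. Since $\theta^{2m}\le C(\ell/d)^{\log\theta/\log\varrho}$ and $\log\theta/\log\varrho>1$, both claims follow. ∎

**Proof of Corollary 2.1.** Here $\nu=1$ and $\log|\beta_j|=-aj+O(1)$ for large $j$. Thus $H(y)=y^2/(2a)+O(y)$, which gives $y_n=2\sqrt{a\ell}+O(1)$. ∎
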